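\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\BD}{BD}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\title{Topological period counting when the phase can reverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous periodic function $f$ with values in $\R^d$ is observed through an unknown phase, which makes a net integer number $N$ of turns. The topological estimator of Bonis, Chazal, Michel and Reise recovers $N$ from a scalar signal with an increasing phase. We ask what can be recovered when the phase is only continuous, and may reverse at will. We define a persistence diagram from the components of the recurrence plot that run along the diagonal. It is stable in the uniform norm, and every continuous phase with $N$ net turns multiplies it by exactly $|N|$. The diagram is empty if and only if the signal factors through a real-valued periodic function. Otherwise, the greatest common divisor of its multiplicities is the largest number of turns that explains the signal exactly, and the other such numbers are its divisors. When $f$ is known, we find the exact level of bounded noise up to which $N$ is identifiable for all phases. This level is zero for every scalar $f$. When $f$ is unknown and primitive, we give an estimator of $|N|$ which is correct for all phases below a positive noise level depending only on $f$.
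\end{abstract}

\section{Introduction}

We are interested in counting the turns of a wheel which is allowed to roll backwards. Fix a norm $|\cdot|$ on $\R^d$ and write $\|\cdot\|$ for the uniform norm. A \emph{loop} is a continuous one-periodic function $\R\to\R^d$. A \emph{phase of degree} $N\in\Z$ is a continuous function $\gamma:\R\to\R$ with $\gamma(t+1)=\gamma(t)+N$. We observe
\begin{equation}\label{eq:model}
S=f\circ\gamma+W,
\end{equation}
where the template $f$ and the noise $W$ are loops, and $\gamma$ is a phase of degree $N$. The periodicity of $W$ costs nothing. A recording on $[0,1]$ with $\gamma(1)-\gamma(0)=N$ can be closed by a straight segment during which $\gamma$ is constant, and this does not increase $\|W\|$.

Bonis, Chazal, Michel and Reise \cite{BCMR} introduced this model with $d=1$ and $\gamma$ increasing. Here $\gamma$ may turn infinitely often, and may go back over any number of periods.

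\begin{problem}\label{pb:known}
For which known templates $f$, and up to which noise level, does $S$ determine $N$?
\end{problem}

\begin{problem}\label{pb:unknown}
Recover $|N|$ from $S$ when $f$ is unknown.
\end{problem}

The sign is lost in Problem~\ref{pb:unknown}, since we may replace $f(x)$ and $\gamma$ by $f(-x)$ and $-\gamma$. There is a second ambiguity, which calls for a definition.

\begin{definition}
An integer $n\ge0$ is a \emph{degree} of a loop $f$ if $f=g\circ\eta$ for a loop $g$ and a phase $\eta$ of degree $n$. The loop $f$ is \emph{primitive} if its only degree is $1$.
\end{definition}

If $n$ is a degree of $f$, then $f\circ\gamma$ is also a noiseless signal with $nN$ turns. Problem~\ref{pb:unknown} is therefore posed for primitive templates. It is not obvious that this restriction suffices: two primitive loops, travelled back and forth, might produce the same signal with different values of $|N|$.

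\subsection{Related literature}

The method of \cite{BCMR} rests on a homogeneity property. The sublevel set persistence diagram of $N$ periods of a scalar function is $N$ times that of one period, so $N$ can be estimated by the greatest common divisor of the multiplicities. The method fails on \emph{degenerate} templates, whose multiplicities already have a common factor, even when $N$ is identifiable. The authors also ask for a multivariate descriptor with the same homogeneity. Reise, Michel and Chazal \cite{RMC} allow incomplete periods, still with an increasing phase. Schindler et al.\ \cite{SRMHH} estimate recurrence times of multivariate series. Robinson \cite{Rob} studies factorizations of smooth signals through phases of constant rank, which on a circle excludes turning points.

Our descriptor is built from the recurrence plot \cite{EKR}. Its persistent homology was studied by Ichinomiya \cite{Ich}, Hien \cite{Hien}, and Binnie, Sumray and Yim \cite{BSY}. The last work treats embedded loops, and proves continuity and invariance under homeomorphisms of the circle. These descriptors use all the components of the plot. We keep only some of them, and this is what gives a formula for arbitrary continuous maps of the circle.

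Some classical invariants tolerate reversals. A winding number is multiplied by $N$, but it needs a hole to wind around. The signature of a path of bounded variation ignores retracing \cite{HL}, but it is not continuous in the uniform norm and it is trivial on tree-like loops. Section~\ref{sec:computation} gives a template on which both are trivial and our method applies.

The closest results on identifiability are discrete and noiseless. Aslam and Rivest \cite{AR} and Raghavan \cite{Rag} infer a smallest labelled chain or cycle from a walk on it. Pratt-Hartmann \cite{PH} proves that a finite word is a walk on a primitive word which is unique up to reversal. Lemma~\ref{lem:words} below is a periodic variant of these results. It borrows from them the removal of zigzags and the idea of examining a shortest leg. We also rely on the mountain climbing theorem \cite{Whi}. The noise threshold $\chi$ is a relative of Lelek's span \cite{Lel} and of the weak Fr\'echet distance \cite{AG}.

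\subsection{Practical motivation}

In magnetic odometry \cite{BCMR}, $f$ is the field near a wheel as a function of its angle. A vehicle which parks, or rolls back on a slope, has a phase which is not monotone. Its displacement is proportional to the net number of turns. A reversal creates local extrema in the signal, so counting extrema no longer measures this number. Our results show that one channel cannot measure it in the worst case, and they say exactly which templates with several channels can.

\subsection{Contributions}

We assume throughout that $N$ is an integer. The template and the phase need only be continuous. In Section~\ref{sec:descriptor}, we define the band diagram, and Theorem~\ref{thm:homogeneity} shows that it is stable and homogeneous under all phases. This provides a multivariate descriptor of the kind requested in \cite{BCMR}. Theorem~\ref{thm:degrees} in Section~\ref{sec:noiseless} shows that a non-empty band diagram determines all the degrees of a loop. In particular, no primitive template is degenerate for it. Section~\ref{sec:noise} solves Problem~\ref{pb:known} with a sharp constant, and Problem~\ref{pb:unknown} for primitive templates and small noise. We locate the turns in Section~\ref{sec:odometry}, and we give an algorithm for polygonal signals in Section~\ref{sec:computation}.

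\section{A topological descriptor of vector-valued functions}\label{sec:descriptor}

The recurrence plot of a loop $f$ at scale $r>0$ is the open set
\[
U_r(f)=\{(x,y)\in\R^2 : |f(x)-f(y)|<r\}.
\]
It is invariant under $\Z^2$ and contains the lines $\Lambda_k=\{y=x+k\}$, $k\in\Z$. We define the \emph{chirality} of $f$ by
\[
\chi(f)=\inf\{r>0 : \Lambda_0\text{ and }\Lambda_1\text{ lie in the same component of }U_r(f)\}.
\]
Components of open sets are path-connected and paths are compact, so the two lines lie in the same component if and only if $r>\chi(f)$.

\begin{definition}
A \emph{course} is a continuous function $a:\R\to\R$ with $a(t)\to\pm\infty$ as $t\to\pm\infty$. A \emph{track} is a curve $\R\to\R^2$ whose two coordinates are courses. A \emph{band} of an open set $U\subset\R^2$ is a connected component of $U$ which contains a track.
\end{definition}

We write $\B_r(f)$ for the set of bands of $U_r(f)$. The shift $T(x,y)=(x,y+1)$ acts on it.

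\begin{lemma}\label{lem:regimes}
\begin{enumerate}
\item[(i)] If $0<r\le\chi(f)$, every component of $U_r(f)$ lies in a strip $\{|y-x-k|<1\}$ with $k\in\Z$. In particular, $T$ generates a free action of $\Z$ on $\B_r(f)$.
\item[(ii)] If $r>\chi(f)$, then $U_r(f)$ has a single band, and this band contains all the lines $\Lambda_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A component which meets two of the lines contains two consecutive ones, and then $r>\chi(f)$ by translation. This proves (i). In case (ii), one component contains all the lines, so it is invariant under $\Z^2$. It contains a path which crosses the strip between $\Lambda_0$ and $\Lambda_1$. Any other component lies between two consecutive lines and avoids all the translates of this path, so it is bounded.
\end{proof}

Fix a field. Let $M_r(f)$ be the vector space with basis $\B_r(f)/T$ if $0<r\le\chi(f)$, and let $M_r(f)=0$ otherwise. The inclusions $U_r(f)\subset U_s(f)$ turn $M(f)$ into a persistence module. For $r<s$, let $\rk_f(r,s)$ be the rank of $M_r(f)\to M_s(f)$. When $0<r<s\le\chi(f)$, it is the number of $T$-orbits of bands of $U_s(f)$ which contain a track of $U_r(f)$. It is then at least $1$, because $\Lambda_0$ is a track.

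These ranks are finite. Indeed, every orbit of bands meets $\{0\}\times[0,1]$. By uniform continuity, any two sufficiently close points of $U_r(f)$ on this segment are joined in $U_s(f)$.

We use the following facts from \cite{CSGO} on modules with finite ranks, which are called q-tame. Such a module has a persistence diagram, whose multiplicities are limits of alternating sums of ranks. The rank from $r$ to $s$ lies between the numbers of points of the diagram in the open and in the closed quadrant to the upper left of $(r,s)$. Two $\epsilon$-interleaved modules have diagrams at bottleneck distance $d_B\le\epsilon$.

\begin{definition}
The \emph{band diagram} $\BD(f)$ is the persistence diagram of $M(f)$. We denote by $\nu(f)$ the multiplicity of its \emph{corner} $(0,\chi(f))$, with $\nu(f)=0$ if $\chi(f)=0$.
\end{definition}

The diagram lies in $[0,\chi(f)]^2$. It is empty if $\chi(f)=0$, and otherwise
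\begin{equation}\label{eq:nu}
\nu(f)=\min\{\rk_f(r,s) : 0<r<s<\chi(f)\}\ge1.
\end{equation}

\begin{theorem}\label{thm:homogeneity}
Let $f$ and $g$ be loops.
\begin{enumerate}
\item[(i)] For every phase $\gamma$ of degree $N\in\Z$, we have $\rk_{f\circ\gamma}=|N|\rk_f$, and therefore
\[
\BD(f\circ\gamma)=|N|\cdot\BD(f).
\]
Moreover, $\chi(f\circ\gamma)=\chi(f)$ if $N\neq0$, and $\chi(f\circ\gamma)=0$ if $N=0$.
\item[(ii)] If $\|f-g\|\le\epsilon$, then $|\chi(f)-\chi(g)|\le2\epsilon$, $d_B(\BD(f),\BD(g))\le2\epsilon$, and
\[
\rk_g(r-2\epsilon,s+2\epsilon)\le\rk_f(r,s)\qquad\text{for all } r<s.
\]
\end{enumerate}
\end{theorem}

A reversal folds the recurrence plot and can create many new components. The next proposition says that it never creates or destroys a band. It is proved in Appendix~\ref{app:bands}.

\begin{proposition}\label{prop:bands}
Let $\gamma$ be a course, let $\Gamma(s,t)=(\gamma(s),\gamma(t))$, and let $U\subset\R^2$ be open. Then $\Gamma$ induces a bijection from the bands of $\Gamma^{-1}(U)$ to the bands of $U$.
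\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneity}]
(i) Suppose that $N\ge1$. Then $\gamma$ is a course and $U_r(f\circ\gamma)=\Gamma^{-1}(U_r(f))$. Proposition~\ref{prop:bands} gives bijections $\B_r(f\circ\gamma)\to\B_r(f)$. They commute with the inclusions, and they carry $T$ to $T^N$. By Lemma~\ref{lem:regimes}, there is a single band exactly when $r$ exceeds the chirality, so $\chi(f\circ\gamma)=\chi(f)$. For $0<r<s\le\chi(f)$, the image of $\B_r(f)$ in $\B_s(f)$ consists of $\rk_f(r,s)$ free orbits of $T$. Each of them splits into $N$ orbits of $T^N$, which proves the formula.

For $N\le-1$, we apply this to $\gamma(-t)$. Reversing time changes neither the chirality nor the ranks, because $(x,y)\mapsto(-x,-y)$ preserves bands and conjugates $T$ to $T^{-1}$.

For $N=0$, we may assume that $\gamma$ is not constant. Let $t_0$ be a point where $\gamma$ is maximal, and $t_1\in[t_0,t_0+1]$ a point where it is minimal. We apply the mountain climbing theorem (Lemma~\ref{lem:mountain}) to the two climbs from $t_1$ back to $t_0$ and from $t_1$ on to $t_0+1$. We obtain paths from $(t_1,t_1)\in\Lambda_0$ to $(t_0,t_0+1)\in\Lambda_1$ along which $|\gamma(s)-\gamma(t)|$ is arbitrarily small. Since $f$ is uniformly continuous, $\chi(f\circ\gamma)=0$.

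(ii) We have $U_r(f)\subset U_{r+2\epsilon}(g)$, and symmetrically. This bounds the difference of the chiralities. It also gives a $2\epsilon$-interleaving of the modules with bases $\B_r(f)/T$ and $\B_r(g)/T$ for all $r>0$. The module $M(f)$ is the quotient of the first one by its part with $r>\chi(f)$, and likewise for $g$. As $r>\chi(f)$ implies $r+2\epsilon>\chi(g)$, and symmetrically, the interleaving passes to the quotients. Both remaining claims follow.
\end{proof}

\section{Recovery of $N$ in the noiseless setting}\label{sec:noiseless}

By Theorem~\ref{thm:homogeneity}, every degree of a loop divides all the multiplicities in its band diagram. For the diagram used in \cite{BCMR}, the converse fails, and this is the source of degenerate templates. For a non-empty band diagram, it holds.

\begin{theorem}\label{thm:degrees}
Let $S$ be a loop.
\begin{enumerate}
\item[(i)] $\chi(S)=0$ if and only if $0$ is a degree of $S$, that is, if and only if $S$ factors through a continuous real-valued one-periodic function.
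\item[(ii)] If $\chi(S)>0$, the degrees of $S$ are exactly the divisors of $\nu(S)$, and $\nu(S)$ is the greatest common divisor of the multiplicities in $\BD(S)$.
\end{enumerate}
Consequently, a loop $f$ is primitive if and only if $\nu(f)=1$. In that case, $\nu(f\circ\gamma)=|N|$ for every phase $\gamma$ of degree $N$.
\end{theorem}

We have to construct an exact factorization from the diagram. To do so, we record the visits of $S$ to a finite set of values, factor the resulting word, and pass to the limit.

A \emph{word} is a periodic sequence $u=(u_i)_{i\in\Z}$ with $u_i\ne u_{i+1}$ for all $i$. A \emph{walk} is a map $a:\Z\to\Z$ with $|a(i+1)-a(i)|=1$. The graph $Z(u)$ has a vertex $(i,j)$ whenever $u_i=u_j$, and two vertices are adjacent when they differ by $(\pm1,\pm1)$. The next two lemmas are proved in Appendices~\ref{app:words} and~\ref{app:closed}.

\begin{lemma}\label{lem:words}
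Let $w$ be a word with period $L$. There are a word $u$ with least period $\ell$, a walk $a$ and an integer $m\ge0$ such that
\begin{equation}\label{eq:triple}
w=u\circ a,\qquad a(i+L)=a(i)+m\ell,
\end{equation}
and such that, if $m\ge1$,
\begin{enumerate}
\item[(a)] $j-i$ is bounded on every component of $Z(u)$;
\item[(b)] every infinite component of $Z(u)$ has a vertex $(i,j)$ with $j-i\in\ell\Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:closed}
For every $m\ge0$, the set of loops which have $m$ as a degree is closed in the uniform norm.
\end{lemma}

The following lemma transfers the information on words to the recurrence plot.

\begin{lemma}\label{lem:approx}
Let $S$ be a non-constant loop and $\epsilon>0$. There are a loop $g$ and a phase $\eta$ of degree $m\ge0$ such that $\|S-g\circ\eta\|\le\epsilon$ and such that, if $m\ge1$, some $\rho\in\,]0,\epsilon[$ satisfies
\[
\rho\le\chi(S)\qquad\text{and}\qquad\rk_S(\rho,5\epsilon)\le m.
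\]
\end{lemma}

\begin{proof}
Let $P$ be the set of values of $S$ on a fine one-periodic grid, and let $A=S^{-1}(P)$. We take the grid fine enough that $P$ has at least two points, and that the image of every component of $\R\setminus A$ has diameter at most $\epsilon$. Points of $A$ with different values are at distance bounded below. Hence $A$ splits into consecutive maximal runs $A_i$, $i\in\Z$, on which $S$ takes a constant value $w_i$, and $A_{i+L}=A_i+1$ for some $L$.

Apply Lemma~\ref{lem:words} to $w$. Let $g$ be the polygonal loop with $g(j/\ell)=u_j$. Let $\kappa$ be equal to $a(i)$ on the convex hull of $A_i$, and affine between consecutive hulls. Then $\eta=\kappa/\ell$ is a phase of degree $m$, and $g\circ\eta=S$ on $A$. On a component of $\R\setminus A$, the values of $g\circ\eta$ lie on the segment between the values of $S$ at the two endpoints. Thus $\|S-g\circ\eta\|\le\epsilon$.

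Suppose that $m\ge1$. By compactness, there is $\rho\in\,]0,\epsilon[$ with the following property: if $p\in P$ and $|S(y)-p|<\rho$, then $\kappa(y)$ is within $1/4$ of an integer $j$ with $u_j=p$.

Consider a curve $(\alpha,\beta)$ in $U_\rho(S)$, and the closed set $\Theta$ of times at which $\alpha$ or $\beta$ is in $A$. For $t\in\Theta$, the point $(\kappa(\alpha(t)),\kappa(\beta(t)))$ shares one coordinate with a vertex $v(t)$ of $Z(u)$, and is within $1/4$ of it in the other. The map $v$ is locally constant on $\Theta$. If $]t,t'[$ is a gap of $\Theta$, each of $\alpha$ and $\beta$ stays in one component of $\R\setminus A$ during this gap, and $\kappa$ varies by at most $1$ there. So each coordinate of $v(t)-v(t')$ is $0$ or $\pm1$. Since consecutive letters of $u$ differ, $v(t)$ and $v(t')$ are equal or adjacent. It follows that
\begin{equation}\label{eq:shadow}
\text{all the vertices $v(t)$, $t\in\Theta$, lie in one component of $Z(u)$.}
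\end{equation}

If $\rho>\chi(S)$, then for $x\in A$ and any integer $n$, the points $(x,x)$ and $(x,x+n)$ are joined in $U_\rho(S)$. As $\kappa(x+n)=\kappa(x)+nm\ell$, \eqref{eq:shadow} contradicts (a). Hence $\rho\le\chi(S)$.

Now let $(\alpha,\beta)$ be a track in $U_\rho(S)$. Then $(\eta\circ\alpha,\eta\circ\beta)$ is a track in $U_{3\epsilon}(g)$. At a time $t\in\Theta$, it is joined to $v(t)/\ell$ by a segment along which $|g(x)-g(y)|$ decreases linearly to zero. The edges of $Z(u)$, scaled by $1/\ell$, lie in $\{g(x)=g(y)\}$. The component in \eqref{eq:shadow} is infinite, so by (b) the track $(\eta\circ\alpha,\eta\circ\beta)$ lies in the same band of $U_{3\epsilon}(g)$ as some line $\Lambda_k$.

The bands of $U_{3\epsilon}(g)$ which contain a line $\Lambda_k$ form at most $m$ orbits of $T^m$. By Proposition~\ref{prop:bands}, the tracks of $U_\rho(S)$ therefore lie in at most $m$ orbits of $T$ in $\B_{3\epsilon}(g\circ\eta)$. We conclude with the inclusion $U_{3\epsilon}(g\circ\eta)\subset U_{5\epsilon}(S)$.
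\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degrees}]
We may assume that $S$ is not constant.

(i) If $0$ is a degree, then $\chi(S)=0$ by Theorem~\ref{thm:homogeneity}. If $\chi(S)=0$, Lemma~\ref{lem:approx} gives $m=0$ for every $\epsilon$, and Lemma~\ref{lem:closed} shows that $0$ is a degree.

(ii) Choose $r<s$ attaining the minimum in \eqref{eq:nu}. Take any $\epsilon>0$ with $2\epsilon<r$ and $s+5\epsilon<\chi(S)$, and apply Lemma~\ref{lem:approx}. By stability, $\chi(g\circ\eta)>s+2\epsilon$. Hence $m\ge1$ and $\chi(g)>s+2\epsilon$. Using both parts of Theorem~\ref{thm:homogeneity}, we obtain
\begin{align*}
\nu(S)\le\rk_S(\rho,5\epsilon)\le m&\le m\rk_g(r-2\epsilon,s+2\epsilon)\\
&=\rk_{g\circ\eta}(r-2\epsilon,s+2\epsilon)\le\rk_S(r,s)=\nu(S).
\end{align*}
So $m=\nu(S)$ for all small $\epsilon$, and $\nu(S)$ is a degree by Lemma~\ref{lem:closed}. Its divisors are degrees too: if $j$ divides the degree of a factorization $g\circ\eta$, we can replace $g(x)$ and $\eta$ by $g(jx)$ and $\eta/j$. Conversely, every degree is positive by (i) and divides all the multiplicities, among which is $\nu(S)$. Applied to the degree $\nu(S)$, this identifies the greatest common divisor.

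The last assertions follow from (i), (ii) and Theorem~\ref{thm:homogeneity}.
\end{proof}

\section{Recovery of $N$ under bounded noise}\label{sec:noise}

We start with Problem~\ref{pb:known}. The critical noise level is half the chirality.

\begin{theorem}\label{thm:known}
Let $f$ be a loop and $\epsilon>0$.
\begin{enumerate}
\item[(i)] Suppose that $\epsilon\le\chi(f)/2$. If two phases satisfy $\|S-f\circ\gamma\|<\epsilon$ and $\|S-f\circ\gamma'\|<\epsilon$, then there is $k\in\Z$ such that $|\gamma'(t)-\gamma(t)-k|<1$ for all $t$. In particular, they have the same degree, sign included.
\item[(ii)] Suppose that $\epsilon>\chi(f)/2$. For any $N,N'\in\Z$, there are phases $\gamma,\gamma'$ of degrees $N,N'$ and a loop $S$ with $\|S-f\circ\gamma\|<\epsilon$ and $\|S-f\circ\gamma'\|<\epsilon$.
\end{enumerate}
The threshold $\chi(f)/2$ is zero if and only if $f$ factors through a continuous real-valued one-periodic function. In particular, it is zero whenever $d=1$.
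\end{theorem}

\begin{proof}
In case (i), the curve $(\gamma,\gamma')$ lies in $U_{2\epsilon}(f)$, and Lemma~\ref{lem:regimes}(i) applies. In case (ii), Lemma~\ref{lem:regimes}(ii) gives a path in $U_{2\epsilon}(f)$ from $(0,0)$ to $(N,N')$. Its coordinates extend to phases $\gamma,\gamma'$, and we take $S=(f\circ\gamma+f\circ\gamma')/2$. The last claim is Theorem~\ref{thm:degrees}(i).
\end{proof}

We turn to Problem~\ref{pb:unknown}. Noise spreads the corner of the diagram into a cluster, and we count the points of that cluster. For $\tau>0$, set
\[
\hat N(S,\tau)=\begin{cases}\rk_S(\tau,\chi(S)-\tau)&\text{if }\chi(S)>2\tau,\\ 0&\text{otherwise.}\end{cases}
\]
In the first case, we call a band of $U_{\chi(S)-\tau}(S)$ \emph{prominent} if it contains a track of $U_\tau(S)$. The estimator counts the $T$-orbits of prominent bands. For a primitive loop $f$, let
\[
\delta(f)=\sup\{r\in\,]0,\chi(f)/2[\ : \rk_f(r,\chi(f)-r)=1\}.
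\]
This number measures how well the corner is separated from the rest of the diagram and from the diagonal. The other points need not be separated from each other. By Theorem~\ref{thm:degrees} and \eqref{eq:nu}, $\delta(f)>0$ for every primitive loop.

\begin{theorem}\label{thm:unknown}
In model~\eqref{eq:model}, suppose that $f$ is primitive and that $\|W\|<\epsilon\le\delta(f)/8$. For every $\tau\in[4\epsilon,\delta(f)-4\epsilon]$ and every phase $\gamma$ of degree $N\in\Z$,
\[
\hat N(S,\tau)=|N|.
\]
\end{theorem}

\begin{proof}
If $N=0$, then $\chi(S)<2\epsilon$ by Theorem~\ref{thm:homogeneity}, and $\hat N=0$. Otherwise, after replacing $f(x)$ and $\gamma$ by $f(-x)$ and $-\gamma$ if needed, we have $N\ge1$. Write $\chi=\chi(f)$, $\delta=\delta(f)$, $e=2\|W\|$ and $s=\chi(S)-\tau$. Since $|\chi(S)-\chi|\le e<2\epsilon$,
\begin{equation}\label{eq:scales}
0<\tau-e\le\tau+e<\delta\le\chi-\delta<s-e\le s+e<\chi.
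\end{equation}
In particular, $\chi(S)>2\tau$ and $\rk_f(\tau+e,s-e)=1$.

Let $c$ be a track in $U_\tau(S)$. Then $\Gamma\circ c$ is a track in $U_{\tau+e}(f)$, so it lies in the same band of $U_{s-e}(f)$ as a unique line $\Lambda_k$. We call $k$ the \emph{index} of $c$. It has three properties.
\begin{itemize}
\item Every integer is an index. This follows from the surjectivity in Proposition~\ref{prop:bands}, because $U_{\tau-e}(f\circ\gamma)\subset U_\tau(S)$.
\item Tracks with the same index lie in the same band of $U_s(S)$. This follows from the injectivity, because $U_{s-e}(f\circ\gamma)\subset U_s(S)$.
\item Tracks with different indices lie in different bands of $U_s(S)$. This follows from Lemma~\ref{lem:regimes}(i), because $\Gamma$ maps $U_s(S)$ into $U_\chi(f)$.
\end{itemize}
The index is therefore a bijection from the prominent bands to $\Z$. The shift $T$ adds $N$ to it, so there are $N$ orbits.
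\end{proof}

\section{Construction of an odometric sequence}\label{sec:odometry}

Following \cite{BCMR}, an odometric sequence is a sequence of times between which the phase advances by one. The prominent bands provide an approximate one. Let $C_k$ be the component of $U_{\chi(f)}(f)$ which contains $\Lambda_k$, and set
\[
R(r)=\sup\{|y-x| : (x,y)\in C_0\cap U_r(f)\}\le1.
\]
This function depends only on $f$. If $f$ is injective on $[0,1[$, then $U_r(f)$ shrinks uniformly to the lines $\Lambda_k$, so $R(r)\to0$ as $r\to0$. For a prominent band $B$, let $h(B)=\inf\{t : (0,t)\in B\}$.

\begin{proposition}\label{prop:odometry}
Under the assumptions of Theorem~\ref{thm:unknown}, suppose that $N\ge1$. The prominent bands can be numbered $(B_k)_{k\in\Z}$ by strictly increasing $h$, with $\Lambda_0\subset B_0$. For each $k$ there is a time $t_k$ with $(0,t_k)\in B_k\cap U_\tau(S)$, and any such time satisfies
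\[
|\gamma(t_k)-\gamma(0)-k|\le R(\tau+2\epsilon).
\]
\end{proposition}

\begin{proof}
Let $B_k$ be the band of index $k$. The time $t_k$ exists because every track meets the vertical axis. We have $\Gamma(B_k)\subset C_k$ and $\Gamma(U_\tau(S))\subset U_{\tau+2\epsilon}(f)$, which gives the bound. It remains to show that $h(B_k)<h(B_{k+1})$.

As $\gamma(t)-Nt$ is bounded, $B_k$ lies in a strip parallel to the diagonal, and $h(B_k)$ is finite. The set $H=C_{k+1}\cup\{y-x>k+1\}$ is open, connected and disjoint from $C_k$. By Proposition~\ref{prop:bands}, $\Gamma^{-1}(H)$ has a single band. This band contains $B_{k+1}$ and a half-plane above the strip, and it avoids $B_k$.

Let $(0,t)\in B_{k+1}$. If the ray $\{0\}\times\,]-\infty,t]$ avoided $B_k$, we would obtain a path which crosses the strip and avoids $B_k$. This is impossible, since $B_k$ contains a track. Hence $h(B_k)\le h(B_{k+1})$. By \eqref{eq:scales}, $\Gamma$ maps the closures of $B_k$ and $B_{k+1}$ into $C_k$ and $C_{k+1}$. These closures are thus disjoint, and the inequality is strict.
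\end{proof}

The times $t_k$ are obtained from $S$ and $\tau$ alone, and the error bound does not grow with $k$.

\section{Computation and examples}\label{sec:computation}

\subsection{Polygonal signals}

We combine the cell graph used for the weak Fr\'echet distance \cite{AG} with a union-find structure which records lattice offsets, as is done for periodic merge trees \cite{EH}.

\begin{proposition}
Let $d$ be fixed and let the norm be Euclidean. For a polygonal loop $S$ with $n$ vertices, $\BD(S)$ and $\hat N(S,\tau)$ can be computed with $O(n^2\log n)$ operations on real numbers.
\end{proposition}

\begin{proof}
The vertices divide the torus $\R^2/\Z^2$ into $n^2$ cells, and $|S(x)-S(y)|$ is convex on each. Form a graph with a node for each cell and an edge for each side, weighted by the minimum of this function on the cell or side. Label each oriented edge by its offset in $\Z^2$. By convexity, the components of $U_r(S)$ correspond to those of the lift to the plane of the subgraph with weights less than $r$. Call a component of this subgraph \emph{essential} if it has a cycle with non-zero total offset. The other components lift to bounded sets.

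By Lemma~\ref{lem:regimes}, a cycle whose offset is not a multiple of $(1,1)$ exists exactly when $r>\chi(S)$. For $r\le\chi(S)$, each lift $B$ of an essential component is therefore a band invariant under some $(k,k)$ with $k\ge1$. Hopf's chord theorem \cite{Hopf} states that a planar continuum with two points differing by a vector $v$ also has two points differing by $v/k$. So $B$ meets $B+(1,1)$, and they are equal. Hence $\B_r(S)/T=\B_r(S)/\Z^2$ is the set of essential components.

We sort the weights, and insert nodes and edges into a union-find structure which stores offsets to the roots. This detects when a component becomes essential, when two essential components merge, and when $\chi(S)$ is reached. The diagram and the required rank are read from the resulting merge forest.
\end{proof}

\subsection{Examples}

A loop which takes three of its values only once per period is primitive. Indeed, with a degree $n\ge2$, every value is taken at least twice. With a factorization $g\circ\eta$ of degree $0$, only $g(\min\eta)$ and $g(\max\eta)$ can be taken once. Theorem~\ref{thm:unknown} thus covers all simple closed curves, and all curves with finitely many self-intersections.

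For the unit circle in the Euclidean plane and $r\le2$, the set $U_r(f)$ is a union of disjoint strips around the lines $\Lambda_k$. The diagram is the single point $(0,2)$, and $\delta(f)=\chi(f)/2=1$. By Theorem~\ref{thm:known}(ii), the noise level $\delta(f)/8$ in Theorem~\ref{thm:unknown} cannot in general be raised above $\delta(f)$, whatever the estimator.

Finally, let $f$ go out and back along three unit segments which meet at $120^\circ$, reaching the tips at the times $j/3$. This loop is tree-like, so its winding numbers and its signature are trivial. It is nevertheless primitive, since each tip is visited once. Along the staircase $(0,\frac13)$, $(0,\frac23)$, $(\frac13,\frac23)$, $(\frac13,1),\dots$, extended periodically, one point waits at a tip while the other travels between the two other tips. There, $|f(x)-f(y)|\ge1$. The staircase separates $\Lambda_0$ from $\Lambda_1$, so $\chi(f)\ge1$. Leaving one point at the centre shows that $\chi(f)\le1$. With this template known, the signed number of turns is identifiable for all phases under $\|W\|<\epsilon$ if and only if $\epsilon\le1/2$.

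\section{Conclusion and perspectives}

We have described when the net number of turns survives arbitrary reversals of the phase. If the template factors through a real-valued periodic function, arbitrarily small noise makes any two numbers of turns indistinguishable for suitable phases. Otherwise, the band diagram is non-empty, and it recovers $|N|$ for every primitive template.

The band diagram of a scalar signal is empty, so it does not replace the method of \cite{BCMR} for one channel and an increasing phase. The negative result for scalar signals is a worst-case statement, and it leaves room for positive results under restrictions on the reversals. For an unknown template, we do not claim that $\delta(f)$ has the order of the optimal noise level for each individual $f$. We have also kept the assumption that $N$ is an integer, and we have not tested the estimator on measurements. Extending the band diagram to recordings which stop in the middle of a turn is the natural next step.

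\appendix

\section{Proof of Proposition~\ref{prop:bands}}\label{app:bands}

We use the mountain climbing theorem in the following form.

\begin{lemma}\label{lem:mountain}
Let $I,J$ be compact intervals and $z<z'$. Let $a:I\to[z,z']$ and $b:J\to[z,z']$ be continuous maps which send the left endpoints to $z$ and the right endpoints to $z'$. Every neighbourhood of $\{(s,t) : a(s)=b(t)\}$ in $I\times J$ contains a path from the lower left corner to the upper right corner.
\end{lemma}

\begin{proof}
If $a$ and $b$ are piecewise linear without flat pieces, the set $\{a(s)=b(t)\}$ itself contains such a path \cite{Whi}. In general, the neighbourhood contains $\{|a(s)-b(t)|<\epsilon\}$ for some $\epsilon>0$, by compactness. It suffices to approximate $a$ and $b$ by such maps, with errors less than $\epsilon/2$.
\end{proof}

For a course $a$, we write $a^-(z)=\min a^{-1}(z)$ and $a^+(z)=\max a^{-1}(z)$ for the first and the last passage at the level $z$. Both are increasing in $z$, and tend to $\pm\infty$ with $z$.

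\begin{lemma}\label{lem:passages}
Let $\gamma$ and $a$ be courses. Every open set $O\supset\{(s,t) : \gamma(s)=a(t)\}$ has a band which contains all the points $p^-(z)=(\gamma^-(z),a^-(z))$ and $p^+(z)=(\gamma^+(z),a^+(z))$, $z\in\R$.
\end{lemma}

\begin{proof}
Write $z\prec z'$ if both coordinates of $p^+(z)$ are smaller than those of $p^-(z')$. In this case $z<z'$, and each of the two courses stays in $[z,z']$ between its last passage at $z$ and its first passage at $z'$. By Lemma~\ref{lem:mountain}, $p^+(z)$ and $p^-(z')$ are joined in $O$, inside the rectangle which they span.

For a given $z$, we have $z\prec z'$ for all large $z'$. For a given $z'$, we have $z\prec z'$ for all sufficiently negative $z$. Hence all the points $p^\pm(z)$ lie in one component of $O$.

Choose $(z_k)_{k\in\Z}$ tending to $\pm\infty$ with $k$, such that $z_k\prec z_{k+1}$. We join $p^+(z_k)$ to $p^-(z_{k+2})$, and then to $p^+(z_{k+1})$. This path stays in the rectangle spanned by $p^+(z_k)$ and $p^-(z_{k+2})$. The concatenation of these paths is therefore a track.
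\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bands}]
We can change one coordinate at a time. By symmetry, it is enough to treat the map $\Phi(s,y)=(\gamma(s),y)$ and the set $V=\Phi^{-1}(U)$. Since $\Phi$ sends tracks to tracks, it induces a map on bands.

Let $c=(a,b)$ be a track in $U$. Apply Lemma~\ref{lem:passages} to $O=\{(s,t) : (\gamma(s),b(t))\in U\}$. The map $(s,t)\mapsto(s,b(t))$ sends $O$ into $V$, and tracks to tracks. So a single band of $V$ contains all the points
\begin{equation}\label{eq:lift}
q^\pm_c(z)=\bigl(\gamma^\pm(z),\,b(a^\pm(z))\bigr),\qquad z\in\R.
\end{equation}
Their images $\Phi(q_c^\pm(z))=c(a^\pm(z))$ lie on $c$. This proves surjectivity.

Now let $c_0=(a_0,b_0)$ and $c_1$ be tracks in $V$ whose images lie in the same component of $U$. There is a track $c=(a,b)$ in $U$ which equals $\Phi\circ c_0$ on $]-\infty,0]$ and $\Phi\circ c_1$ on $[1,\infty[$. Let $z=a(0)$ and $t=a^-(z)\le0$. Then $t$ is the first time at which $\gamma\circ a_0$ equals $z$. We have $a_0(t)\ge\gamma^-(z)$. Equality holds, since otherwise $a_0$ would take the value $\gamma^-(z)$ before time $t$. Thus $q^-_c(z)=c_0(t)$. The same argument with last passages shows that $q^+_c(a(1))$ lies on $c_1$. As the points \eqref{eq:lift} lie in one band, so do $c_0$ and $c_1$. This proves injectivity.
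\end{proof}

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

Condition \eqref{eq:triple} can be met with $u=w$ and $a$ the identity. Among all its solutions, we choose one with $\ell$ minimal. We say that a sequence $u$ is \emph{mirrored at $i$ with radius $k$} if $u_{i-j}=u_{i+j}$ for $|j|\le k$. It is \emph{symmetric} if it is mirrored at some $i$ with every radius. For a word of period $\ell$, one radius $k\ge\ell/2$ suffices.

If $u$ is symmetric about $i_0$, then $u=u\circ b$ with $b(i)=i_0+\operatorname{dist}(i-i_0,\ell\Z)$. The map $b$ is $\ell$-periodic, and it is a walk because consecutive letters differ. Replacing $a$ by $b\circ a$ gives a solution with $m=0$, and we are done. From now on, $u$ is not symmetric.

\emph{The word $u$ has no zigzag.} A zigzag is a pair of positions $i$ and $i+k$, with $k\ge1$, at both of which $u$ is mirrored with radius $k$. Suppose that there is one, say with $i=0$. Then $2k<\ell$. Set $\ell'=\ell-2k$, and define a walk $b$ by
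\[
b(i)=-i\quad(0\le i\le k),\qquad b(i)=i-2k\quad(k\le i\le\ell),\qquad b(i+\ell)=b(i)+\ell'.
\]
We claim that $u_i$ depends only on $b(i)$. The ascending runs of $b$ are the intervals $J_n=[k,\ell]+n\ell$. The images $b(J_{-1})$ and $b(J_0)$ overlap exactly in $[-k,0]$, which is also the image of the descending run between them. For $0\le i\le k$, these three runs take the value $-i$ at the positions $-i$, $i$ and $2k-i$. The zigzag gives $u_{-i}=u_i=u_{2k-i}$. The same holds for any two consecutive ascending runs, by periodicity. The indices $n$ for which $b(J_n)$ contains a given value are consecutive, so the claim follows.

Thus $u=u'\circ b$ for a word $u'$ with period $\ell'$. The pair $(u',b\circ a)$ gives a solution of \eqref{eq:triple} with a smaller least period, which is a contradiction.

\emph{Shortest paths in $Z(u)$.} A shortest path between two vertices consists of maximal straight segments, which meet at right angles. We claim that no segment of length $k$ has two neighbours of length at least $k$. Suppose otherwise. Parametrize the segment by $0\le t\le k$, and the surrounding path $(x(t),y(t))$ by $-k\le t\le2k$. Let $v_t=u_{x(t)}=u_{y(t)}$. At each turn, exactly one coordinate retraces its steps. So $v$ is mirrored with radius $k$ at $0$ and at $k$.

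If the same coordinate turns both times, the other one is monotone, and it reads a zigzag in $u$. Otherwise, we may assume that $x$ turns at $0$ and $y$ turns at $k$. For $0\le t\le k$, we have $v_{k+t}=v_{k-t}=v_{t-k}$, so the points $(x(k+t),y(t-k))$ are vertices. They form a path of length $k$ from $(x(-k),y(-k))$ to $(x(2k),y(2k))$, which can replace a part of length $3k$. Both cases are impossible, and the claim is proved.

By the claim, once the lengths of the segments stop increasing strictly, they decrease strictly from the next step on. Each length therefore occurs at most twice. In particular, the segments shorter than $\ell$ have total length less than $\ell^2$.

Consider now a segment of length at least $\ell$, through a vertex $(i,j)$. If it is parallel to $(1,-1)$, then $u_{i+t}=u_{j-t}$ for all $t$, by periodicity. As consecutive letters differ, $i+j$ is even and $u$ is symmetric, which we excluded. So the segment is parallel to $(1,1)$. Then $u_{i+t}=u_{j+t}$ for all $t$, and $j-i\in\ell\Z$.

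It follows that $j-i$ varies by at most $2\ell^2$ along a shortest path, which proves (a). An infinite component contains a shortest path of length at least $\ell^2$, and hence a segment of length at least $\ell$. This proves (b). \qed

\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}

Let $S_k=g_k\circ\eta_k$ converge uniformly to $S$, where each $\eta_k$ has degree $m$. A constant loop has every degree, so we assume that $S$ is not constant. After a small perturbation, each $\eta_k$ is piecewise linear without flat pieces. The loops $S_k$ converge uniformly, so they have a common modulus of continuity $\omega$. We write $\lambda$ for the Lebesgue measure.

We first make the templates equicontinuous. If $m\ge1$, the measure
\[
J\mapsto\sum_{j=0}^{m-1}\lambda\bigl(\eta_k^{-1}(J+j)\bigr)
\]
is one-periodic. It has mass one per period, no atoms and full support. Its distribution function $h_k$, normalized by $h_k(0)=0$, is therefore an increasing homeomorphism and a phase of degree one. If $m=0$, we restrict $g_k$ to the range of $\eta_k$, and we let $h_k(x)=\lambda\{t\in[0,1] : \eta_k(t)\le x\}$. This is a homeomorphism from that range onto $[0,1]$.

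In both cases, we replace $g_k$ and $\eta_k$ by $g_k\circ h_k^{-1}$ and $h_k\circ\eta_k$. The maps $g_k$ are now defined on $X=\R$ if $m\ge1$, and on $X=[0,1]$ if $m=0$. For $x<y$ in $X$, there is a time interval which $\eta_k$ maps exactly onto $[x,y]$. When $m=0$, we take it within one period. By the choice of $h_k$, its length is at most $y-x$. Hence $|g_k(x)-g_k(y)|\le\omega(y-x)$. Also, $g_k$ has the same image as $S_k$. By the Arzel\`a--Ascoli theorem, a subsequence of $(g_k)$ converges uniformly to some $g$. Along this subsequence $g\circ\eta_k\to S$, so $g$ is not constant.

We now make the phases equicontinuous. Collapsing the maximal intervals on which $g$ is constant, we write $g=\tilde g\circ\pi$. Here $\pi:X\to X$ is a continuous non-decreasing surjection, and $\tilde g$ is continuous and constant on no interval. When $m\ge1$, we take $\pi$ of degree one, so that $\tilde g$ is a loop.

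By compactness, for each $\epsilon\in\,]0,1]$, the images under $\tilde g$ of the intervals of length $\epsilon$ have diameters bounded below by a positive constant. The maps $\tilde g\circ\pi\circ\eta_k$ converge uniformly, so they are equicontinuous. Together, these facts show that the phases $\pi\circ\eta_k$ are equicontinuous. After adding integers if $m\ge1$, their values at $0$ lie in $[0,1]$. A subsequence converges to a phase $\eta$ of degree $m$, and $S=\tilde g\circ\eta$.

If $m\ge1$, this is the required factorization. If $m=0$, we rescale $X$ to $[0,\frac12]$ and extend $\tilde g$ to an even loop. \qed

\end{document}
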